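# A short convergence proof for the lopsided PMHSS iteration method for a class of complex symmetric linear systems

Claude

*Autonomous unpublished manuscript*

**Abstract** Li, Yang and Wu bounded the spectral radius of the lopsided PMHSS (LPMHSS) iteration for $(W+iT)x=b$, where $W$ and the preconditioner $V$ are real symmetric positive definite and $T$ is real symmetric positive semidefinite. We give a short proof of their convergence theorem under the same assumptions. One inner product writes each nonzero eigenvalue of the iteration matrix as $(1-i\alpha p)/(1+\alpha q)$ with $p,q>0$, and two Cauchy–Schwarz inequalities bound $p$ and $q$. No matrix square root, similarity transformation, diagonalization or matrix norm is needed. The same formula shows when the bound is attained. It also shows that the method converges for every parameter $\alpha>0$ exactly when $W-T$ is positive semidefinite.

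**Keywords** Complex symmetric linear system · Lopsided PMHSS iteration · Spectral radius · Rayleigh quotient · Convergence analysis

**Mathematics Subject Classifications (2010)** 65F10 · 65F50

## 1 Introduction

Let $W\in\mathbb R^{n\times n}$ be symmetric positive definite and let $T\in\mathbb R^{n\times n}$ be symmetric positive semidefinite. This paper concerns the complex symmetric system

$$Ax=b,\qquad A=W+iT,\qquad x,b\in\mathbb C^n. \tag{1}$$

It has a unique solution, because $\operatorname{Re}(u^*Au)=u^*Wu>0$ for $u\ne0$.

The Hermitian and skew-Hermitian splitting (HSS) method of Bai, Golub and Ng [3] applies to (1), but each step involves a complex coefficient matrix. Bai, Benzi and Chen removed this drawback with the modified HSS method [1] and its preconditioned form, PMHSS [2]. Li, Yang and Wu [6] then combined PMHSS with the lopsided scheme of Li, Huang and Liu [5], and obtained the following method.

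**Algorithm 1 (The LPMHSS iteration method [6])** Fix $\alpha>0$ and a symmetric positive definite matrix $V\in\mathbb R^{n\times n}$. Starting from any $x^{(0)}\in\mathbb C^n$, solve for $k=0,1,2,\ldots$

$$\begin{cases} Wx^{(k+\frac12)}=-iTx^{(k)}+b,\\ (\alpha V+T)x^{(k+1)}=(\alpha V+iW)x^{(k+\frac12)}-ib.\end{cases} \tag{2}$$

The main theorem of [6] bounds the spectral radius of this iteration and deduces a range of $\alpha$ in which it converges. Its proof follows the pattern of [2, 3]: the iteration matrix is transformed into a product of two normal matrices, whose norms are found by diagonalization. Zhang and Wang [9] recently used the same pattern for a related lopsided method with indefinite $T$. We know of no published proof of the theorem along other lines.

In this work we use the eigenvalue equation directly. Reducing such an equation to a scalar one by an inner product is a standard device. See Simoncini and Benzi [8] for HSS preconditioners, and Makhdomi and Salkuyeh [7, Theorem 1] for a block method for complex symmetric systems. For LPMHSS, however, the inner product with the eigenvector $x$ itself leaves a mixed term $x^*VW^{-1}Tx$, which need not be real. Our observation is that the inner product with $V^{-1}Tx$ leaves only positive quadratic forms.

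Section 2 contains the complete proof. Section 3 compares it with the earlier one and draws some further consequences, which Section 4 illustrates. Section 5 concludes the paper.

## 2 Convergence analysis of the LPMHSS iteration method

The solution of (1) satisfies both equations in (2). Hence each iteration multiplies the error by

$$M(V;\alpha)=(\alpha V+T)^{-1}(W-i\alpha V)W^{-1}T, \tag{3}$$

and the method converges for every initial guess if and only if $\rho(M(V;\alpha))<1$.

Write $\lambda_{\min}>0$ for the least eigenvalue of $V^{-1}W$ and $\mu_{\max}\ge0$ for the greatest eigenvalue of $V^{-1}T$. We use two textbook facts. The first is Rayleigh's characterization of these numbers, which gives

$$u^*Wu\ge\lambda_{\min}\,u^*Vu,\qquad u^*Tu\le\mu_{\max}\,u^*Vu\qquad(u\in\mathbb C^n). \tag{4}$$

The second is the Cauchy–Schwarz inequality $|y^*Xu|^2\le(y^*Xy)(u^*Xu)$ for a Hermitian positive semidefinite matrix $X$.

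**Theorem 1 (Li, Yang and Wu [6, Theorem 1])** *Let $W,V\in\mathbb R^{n\times n}$ be symmetric positive definite, let $T\in\mathbb R^{n\times n}$ be symmetric positive semidefinite, and let $\alpha>0$. Then*

$$\rho(M(V;\alpha))\le\sigma(\alpha):=\frac{\sqrt{\alpha^2+\lambda_{\min}^2}}{\lambda_{\min}}\cdot\frac{\mu_{\max}}{\alpha+\mu_{\max}}. \tag{5}$$

*In addition:*

*(i) When $\lambda_{\min}\ge\mu_{\max}$, we have $\sigma(\alpha)<1$ for all $\alpha>0$, so the LPMHSS method converges unconditionally.*

*(ii) When $\lambda_{\min}<\mu_{\max}$, the inequality $\sigma(\alpha)<1$ is equivalent to*

$$\alpha<\frac{2\mu_{\max}\lambda_{\min}^2}{\mu_{\max}^2-\lambda_{\min}^2}, \tag{6}$$

*so the LPMHSS method converges whenever (6) holds.*

*Proof* Let $\theta\ne0$ be an eigenvalue of $M(V;\alpha)$ with eigenvector $x$. Then $Tx\ne0$ by (3). Define $v$ and $w$ by

$$Vv=Ww=Tx,$$

scale $x$ so that $v^*Vv=1$, and put $p=w^*Ww>0$ and $q=x^*Tx$. These definitions give

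$$v^*Tx=v^*Ww=1,\qquad v^*Vw=p,\qquad v^*Vx=q.$$

Multiplying the eigenvalue equation $\theta(\alpha V+T)x=(W-i\alpha V)w$ by $v^*$ therefore yields

$$\theta=\frac{1-i\alpha p}{1+\alpha q}. \tag{7}$$

By the Cauchy–Schwarz inequality and (4),

$$p^2=|v^*Vw|^2\le w^*Vw\le \frac{p}{\lambda_{\min}},\qquad 1=|v^*Tx|^2\le(v^*Tv)\,q\le\mu_{\max}\,q. \tag{8}$$

Thus $p\le1/\lambda_{\min}$ and $q\ge1/\mu_{\max}$, and (7) gives $|\theta|\le\sigma(\alpha)$. This proves (5).

Finally, squaring and clearing denominators shows that $\sigma(\alpha)<1$ is equivalent to

$$(\mu_{\max}^2-\lambda_{\min}^2)\,\alpha<2\mu_{\max}\lambda_{\min}^2.$$

This holds for all $\alpha>0$ in case (i), and it is (6) in case (ii). □

*Remark 1* The proof covers singular $T$ and assumes no commutativity. If $T=0$, there is no nonzero eigenvalue and both sides of (5) vanish. Otherwise $\mu_{\max}>0$.

The quasi-optimal parameter of [6] can also be read off directly, without differentiation.

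**Corollary 1 ([6, Corollary 1])** *Under the assumptions of Theorem 1, with $T\ne0$, the function $\sigma$ has the unique minimizer $\alpha^\star=\lambda_{\min}^2/\mu_{\max}$, and $\sigma(\alpha^\star)=\mu_{\max}/\sqrt{\lambda_{\min}^2+\mu_{\max}^2}$.*

*Proof* Expanding both sides verifies the identity

$$\sigma(\alpha)^2=\frac{\mu_{\max}^2}{\lambda_{\min}^2+\mu_{\max}^2}\left[1+\left(\frac{\alpha\mu_{\max}-\lambda_{\min}^2}{\lambda_{\min}(\alpha+\mu_{\max})}\right)^2\right],$$

from which both claims follow. □

*Remark 2* When $T$ is nonsingular, the choice of $v$ has a simple explanation. In that case

$$TM(V;\alpha)T^{-1}=(V^{-1}+\alpha T^{-1})^{-1}(V^{-1}-i\alpha W^{-1}).$$

This is the iteration matrix of a single-step HSS scheme of the kind introduced by Li and Wu [4], applied to $T^{-1}+iW^{-1}$ with the shift $\alpha^{-1}V^{-1}$. Formula (7) is the Rayleigh quotient of the corresponding pencil at the vector $Tx$.

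## 3 Comparison of the eigenvector and norm arguments

The proof of (5) in [6] has five steps:

1. Form $V^{-1/2}WV^{-1/2}$ and $V^{-1/2}TV^{-1/2}$.
2. Replace the iteration matrix by a similar matrix with reordered factors.
3. Bound its spectral radius by a product of two matrix norms.
4. Evaluate these norms by two orthogonal diagonalizations.
5. Maximize two scalar functions over the two spectra.

In Section 2 these steps are replaced by the identity (7) and the line (8). The only spectral information used is (4), which itself needs no diagonalization. Indeed, let $c$ be the maximum of $u^*Tu/u^*Vu$, attained at $u_0$. Then $cV-T$ is positive semidefinite and its quadratic form vanishes at $u_0$, so $Tu_0=cVu_0$ by Cauchy–Schwarz. Every eigenvalue of $V^{-1}T$ is a value of this quotient, so $c=\mu_{\max}$. The inequality for $W$ follows in the same way.

Formula (7) also retains information that is lost when the two norms are estimated separately, since $p$ and $q$ come from the same vector. Let $\tau$ be the greatest eigenvalue of $W^{-1}T$. It does not depend on $V$, and it is the least constant for which $u^*Tu\le\tau\,u^*Wu$ for all $u$. In particular, (4) gives $\tau\le\mu_{\max}/\lambda_{\min}$. The next result is a by-product and plays no part in the proof of Theorem 1.

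**Theorem 2** *Let $W$, $T$ and $V$ be as in Theorem 1.*

*(i) We have $\rho(M(V;\alpha))<1$ for all $\alpha>0$ if and only if $\tau\le1$, that is, if and only if $W-T$ is positive semidefinite.*

*(ii) If $\tau>1$, then $\rho(M(V;\alpha))<1$ for $0<\alpha<2\tau\lambda_{\min}/(\tau^2-1)$.*

*(iii) For each $\alpha>0$, equality holds in (5) if and only if $\tau=\mu_{\max}/\lambda_{\min}$.*

*Proof* The case $T=0$ is trivial, so let $T\neq0$. Take a nonzero eigenvalue $\theta$ and keep the notation of the proof of Theorem 1. A third Cauchy–Schwarz inequality gives

$$p^2=|w^*Tx|^2\le(w^*Tw)\,q\le\tau pq,\qquad\text{so}\qquad p\le\tau q. \tag{9}$$

Moreover, by (7),

$$|\theta|<1\iff\alpha(p^2-q^2)<2q. \tag{10}$$

(i) If $\tau\le1$, then $p\le q$, and the inequalities in (10) hold for all $\alpha>0$. Suppose $\tau>1$. By (3), $M(V;\alpha)\to-iW^{-1}T$ as $\alpha\to\infty$. The spectral radius is continuous, so $\rho(M(V;\alpha))\to\tau>1$.

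(ii) From (9) and $p\le1/\lambda_{\min}$ we obtain

$$p^2-q^2\le(1-\tau^{-2})\,p^2\le\frac{\tau^2-1}{\tau\lambda_{\min}}\,q.$$

The claim now follows from (10).

(iii) The modulus of (7) increases strictly with $p$ and decreases strictly with $q$. Hence $|\theta|=\sigma(\alpha)$ forces $p=1/\lambda_{\min}$ and $q=1/\mu_{\max}$. Then (9) gives $\tau\ge\mu_{\max}/\lambda_{\min}$, and so equality holds.

Conversely, let $\tau=\mu_{\max}/\lambda_{\min}$ and choose $u\ne0$ with $Tu=\tau Wu$. Then

$$u^*(\mu_{\max}V-T)u+\tau\,u^*(W-\lambda_{\min}V)u=0.$$

Both matrices in parentheses are positive semidefinite by (4), and $\tau>0$. Therefore $Tu=\mu_{\max}Vu$ and $Wu=\lambda_{\min}Vu$. Substitution in (3) gives

$$M(V;\alpha)u=\frac{\tau(\lambda_{\min}-i\alpha)}{\alpha+\mu_{\max}}\,u,$$

and this eigenvalue has modulus $\sigma(\alpha)$. □

*Remark 3* The last sentence of the proof of Theorem 1 in [6] calls (6) necessary as well as sufficient for convergence. This goes beyond the statement of that theorem and is not true in general. For $\lambda_{\min}<\mu_{\max}$, condition (6) is necessary exactly when $\tau=\mu_{\max}/\lambda_{\min}$.

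To see this, note that in the case of equality, necessity follows from Theorem 2(iii). If $\tau$ is smaller, Theorem 2(i) or (ii) gives a strictly larger interval of convergence. This is because $2\tau\lambda_{\min}/(\tau^2-1)$ decreases strictly on $\tau>1$ and equals the right-hand side of (6) at $\tau=\mu_{\max}/\lambda_{\min}$.

*Remark 4* The experiments in [6] use $V=W$. Then $\lambda_{\min}=1$ and $\mu_{\max}=\tau$, so (5) is an equality. For $T\ne0$, the parameter $\alpha^\star$ therefore minimizes the spectral radius itself. Zhang and Wang [9, Theorem 3.3] have an analogous exact formula for their method with $V=W$.

## 4 Numerical example

The following example can be evaluated exactly by hand. In it $T$ is singular and does not commute with $W$.

*Example 1* For $t>1$, take

$$V=I,\qquad W=\begin{pmatrix}2&1\\1&2\end{pmatrix},\qquad T=\begin{pmatrix}t&0\\0&0\end{pmatrix}.$$

Then $\lambda_{\min}=1$, $\mu_{\max}=t$ and $\tau=2t/3$. The second column of $M(I;\alpha)$ vanishes, so its only nonzero eigenvalue is its $(1,1)$ entry,

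$$\theta=\frac{1-2i\alpha/3}{1+\alpha/t}.$$

This is (7) with $p=2/3$ and $q=1/t$. Table 1 compares the guaranteed intervals of convergence with the exact ones, which follow from (10).

**Table 1** Intervals of convergence in $\alpha$ for Example 1

| $t$ | Theorem 1 | Theorem 2 | Exact |
|---|---|---|---|
| $3/2$ | $(0,12/5)$ | $(0,\infty)$ | $(0,\infty)$ |
| $3$ | $(0,3/4)$ | $(0,4/3)$ | $(0,2)$ |

Both rows show that (6) can fail while the method converges. The second row shows that the condition in Theorem 2(ii) is also only sufficient.

## 5 Conclusions

For symmetric positive definite $W$ and $V$ and symmetric positive semidefinite $T$, the convergence theorem for the LPMHSS method follows from one inner product, two Cauchy–Schwarz inequalities and Rayleigh's characterization of extreme eigenvalues. A third Cauchy–Schwarz inequality leads to the case of equality in the bound, and to the exact criterion for convergence for all $\alpha>0$, namely that $W-T$ be positive semidefinite.
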